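# The Price of Convexity in Inference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference learning methods obtain the activations of a network by minimizing a sum of layer energies. It has been argued that, for a non-linear network, such a sum cannot both reproduce the forward pass exactly and be jointly convex in the activations. We show that every network with Lipschitz layers has an energy with both properties, and we determine how well conditioned it can be. For given layer-wise Lipschitz constants, the convexity and smoothness constants attainable in the worst case are exactly those of a scalar linear chain. For $L$ non-expansive layers the optimal condition number is $\cot^2(\pi/4L)$. For ReLU and other proximal activations, an explicit energy attains this value asymptotically and has back-propagation as its limit case. Finally, we relate the condition number of an individual network to the contraction of Jensen gaps. This yields a leaky ReLU network whose sub-networks are uniformly bi-Lipschitz, but whose convex energies all have exponential condition number. We identify the base of the exponential exactly.

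## 1 Introduction

This work asks which feed-forward networks admit convex inference, and at what cost. Consider a network $z_k^*=f_k(z_{k-1}^*)$, $k=1,\dots,L$, with input $z_0^*=x$ and loss $\ell$. Zach [1] writes each layer as a minimization problem and derives two families of learning objectives, depending on the order in which the nesting is removed. The *global* contrastive objectives include contrastive Hebbian learning (CHL [2,3]). They can be jointly convex in the activations, but the usual instances recover the network only in the limit of weak feedback. The *local* contrastive objectives have the form

$$\mathcal L^\beta=\min_{z_1,\dots,z_L}\ \ell(z_L)+\tfrac1\beta\,\mathcal E(z),\qquad \mathcal E(z)=\sum_{k=1}^L P_k(z_k,z_{k-1}),\qquad z_0=x, \tag{1}$$

where $P_k\ge0$ vanishes precisely when $z_k=f_k(z_{k-1})$. They include the method of auxiliary coordinates (MAC [4]), predictive coding networks (PCN [5]) and lifted proximal operator machines (LPOM [6,7]). Here the minimizer of $\mathcal E$ is exactly the forward pass. However, it is argued in [1, Sec. 3.2] that $\mathcal E$ cannot be jointly convex once a layer is non-linear, and later work continues to rely on layer-wise convexity [8,9].

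We show that this obstruction is absent, and we answer the quantitative question that replaces it (see Table 1).

- In the worst case, non-linearity and width cost nothing. Every network can be conditioned, globally, as well as the scalar linear chain with the same layer-wise Lipschitz constants. This is optimal (Prop. 3 and Cor. 1).
- For proximal activations there is an explicit, asymptotically optimal energy. Its learning rule is a finite-difference form of back-propagation (Props. 4 and 5).
- For an individual network, convexity can be exponentially more expensive than the linearization at the forward pass suggests (Props. 6 and 7).

| Energy | Exact forward pass | Jointly convex | Dependence on depth |
|---|---|---|---|
| Convex CHL [3] | In the limit | Yes | Geometric discounting |
| MAC, PCN [4,5] | Yes | No (Prop. 1) | n/a |
| LPOM [6,7] | Yes | With discounting | Weight ratio $\ge4^{L-2}$ (Prop. 1) |
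| Section 3 | Yes | Yes | $\kappa=\cot^2(\pi/4L)$, optimal |
| Section 4 (closed form) | Yes | Yes | $\kappa=(1+o(1))\cot^2(\pi/4L)$ |

*Table 1: Worst-case properties over ReLU networks whose weight matrices have spectral norm at most one. $\kappa$ is the global condition number of $\mathcal E$.*

The closest results on conditioning concern quadratic energies. Innocenti et al. [10] show that PCN inference is strictly convex for deep *linear* networks. Forasassi et al. [11] rescale the layers of a differentiable chain so that the energy *linearized at the forward pass* has condition number at most $4L^2$, which governs inference for small $\beta$. Zhao et al. [12] accelerate inference with a saddle-point form of the unchanged PCN energy. Our bounds hold for non-linear and non-smooth layers, on the entire activation space, and for every $\beta$.

Several of our tools are classical. Writing a non-linear equation as the zero set of a convex functional goes back to Brezis and Ekeland [13] and Fitzpatrick [14]. Monotone linear complementarity problems have convex merit functions [15,16]. These would already give some convex formulation of a ReLU forward pass after rescaling the layers. Baes et al. [17] represent continuous maps by parametric convex programs, without locality or conditioning. Our layer construction is a convex envelope of the kind used for regularization [18] and for $C^{1,1}$ extension [19]. Shifting curvature between the terms of a sum appears in [20]. Storage functions come from dissipativity theory [21], and related quadratic certificates are used to bound Lipschitz constants of networks [22].

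## 2 Exact Local Energies

All layers $f_k:\mathbb R^{n_{k-1}}\to\mathbb R^{n_k}$ are continuous, and the input $x$ is fixed. Norms are Euclidean for vectors and spectral for matrices.

**Definition 1.** An *exact local energy* of the network is a function $\mathcal E$ as in Eq. 1, where $P_k\ge0$, and $P_k(z_k,z_{k-1})=0$ iff $z_k=f_k(z_{k-1})$. For $0<m\le M$, a real-valued function $\Phi$ is *$(m,M)$-regular* if $\Phi-\frac m2\|\cdot\|^2$ is convex and $\Phi-\frac M2\|\cdot\|^2$ is concave. We write $\kappa^*$ for the infimum of $M/m$ over all $(m,M)$-regular exact local energies of the network.

Equivalently, an $(m,M)$-regular function is $m$-strongly convex and has an $M$-Lipschitz gradient. Exact local energies are the energies produced by the top-down expansion of [1], with the spacing parameters $\beta_k$ absorbed into $P_k$.

The argument against convexity in [1] is that the set of forward trajectories is not convex. This applies when $z_0$ is one of the variables. During inference $z_0$ is clamped, and the zero set of $\mathcal E$ is a single point. An individual term $P_k$ of a non-affine layer is indeed non-convex, but the preceding terms can compensate for it. We first determine how far this goes for the two standard energies. Let $a_k=W_kz_{k-1}+b_k$.

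**Proposition 1.** *Let $L\ge2$ and $\beta_1,\dots,\beta_L>0$.*

*(a) The MAC/PCN energy $\sum_k\frac1{2\beta_k}\|z_k-f_k(z_{k-1})\|^2$ is convex iff $f_2,\dots,f_L$ are affine.*

*(b) Suppose that the LPOM energy for ReLU activations,*

$$\sum_k\tfrac1{\beta_k}\Big(\tfrac12\|z_k\|^2+\imath_{\ge0}(z_k)-z_k^\top a_k+\tfrac12\|[a_k]_+\|^2\Big),$$

*is convex for all biases and all $\|W_k\|\le1$. Then $\beta_L/\beta_1\ge4^{L-2}$. Equality is attained by a choice of $\beta_1,\dots,\beta_L$ with this property.*

Thus LPOM can be jointly convex, but it needs geometric discounting like CHL. The next section removes this need.

## 3 Optimal Conditioning

### 3.1 Convexifying a Single Layer

All random vectors in this work take finitely many values. The *Jensen gap* of a convex function $S$ is

$$J_S(A):=\mathbb E\,S(A)-S(\mathbb EA).$$

For a layer $f$ and $p,q>0$, let

$$d(z,a):=\min_y\ \tfrac1{2p}\|a-y\|^2+\tfrac1{2q}\|z-f(y)\|^2 \tag{2}$$

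be a weighted squared distance to the graph of $f$. Given convex functions $S$ and $\tilde S$ on the input and output space of $f$, we define

$$P(z,a):=\inf\big\{\mathbb E\,d(Z,A)+J_S(A)-J_{\tilde S}(Z)\ :\ \mathbb EZ=z,\ \mathbb EA=a\big\}. \tag{3}$$

The function $S$ is the curvature that the layer takes from its predecessors, and $\tilde S$ is the curvature that it passes on.

**Proposition 2.** *Let $S$ be convex and $\tilde S$ strongly convex, with $K$- and $\tilde K$-Lipschitz gradients respectively. Assume that*

$$J_{\tilde S}(Z)\le J_S(A)+\mathbb E\,d(Z,A)\qquad\text{for all }(Z,A). \tag{4}$$

*Then $0\le P\le d$, and $P(z,a)=0$ iff $z=f(a)$. Further,*

$$P(z,a)+S(a)-\tilde S(z)\ \text{ is convex},$$

$$P(z,a)-\tfrac12\big(\tfrac1q+\tilde K\big)\|z\|^2-\tfrac12\big(\tfrac1p+K\big)\|a\|^2\ \text{ is concave}.$$

*If $S$ and $\tilde S$ are quadratic, the last statement holds with $K$ and $\tilde K$ replaced by $0$.*

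### 3.2 Comparison with a Linear Chain

Fix $\lambda_2,\dots,\lambda_L>0$. Let $\mathtt D$ be the $L\times L$ matrix with $(\mathtt Dv)_1=v_1$ and $(\mathtt Dv)_k=v_k-\lambda_kv_{k-1}$ for $k\ge2$. For $\boldsymbol\beta\in(0,\infty)^L$ put

$$\mathtt T_{\boldsymbol\beta}:=\mathtt D^\top\operatorname{diag}(\boldsymbol\beta)^{-1}\mathtt D .$$

This is the Hessian of the PCN energy of the scalar linear network $z_k=\lambda_kz_{k-1}$. Our first main result is the following.

**Proposition 3.** *For $0<m\le M$ the following are equivalent.*

*(i) Every network, of any widths, in which $f_k$ is $\lambda_k$-Lipschitz for $k\ge2$ has an $(m,M)$-regular exact local energy.*

*(ii) The scalar ReLU network with $f_k(z)=[\lambda_kz]_+$ for $k\ge2$ has such an energy.*

*(iii) There is a $\boldsymbol\beta$ with $m\mathtt I\preceq\mathtt T_{\boldsymbol\beta}\preceq M\mathtt I$.*

**Corollary 1.** *The largest value of $\kappa^*$ over all networks with $L$ non-expansive layers is*

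$$\cot^2\frac{\pi}{4L}\ <\ \frac{16}{\pi^2}L^2 .$$

Any network with Lipschitz layers becomes non-expansive in the coordinates $z_k/(\lambda_2\cdots\lambda_k)$, which amounts to using one step size per layer. Let $\ell$ be convex, and apply the accelerated proximal gradient method to $\mathcal E+\beta\ell$ in these coordinates. By [23, Thm. 10.42], $n$ steps multiply the optimality gap by at most $2(1-\sqrt{m/M})^n$. Hence inference reaches relative accuracy $\varepsilon$ in $O(L\log(1/\varepsilon))$ steps, from any initial state and for any $\beta>0$. In each step only adjacent layers communicate.

**Remark 1.** Let $f_k(z)=\phi(W_kz+b_k)$ with an element-wise 1-Lipschitz $\phi$ and $\|W_k\|\le\lambda_k$. Then the optimal $P_k$ can be taken as $\sum_j\psi_k(z_{k,j},a_{k,j})$, where $\psi_k:\mathbb R^2\to\mathbb R$ does not depend on the weights or the width. This is verified at the end of the proof of Prop. 3.

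## 4 Closed-Form Energies for Proximal Activations

Eq. 3 is implicit, so we now give an explicit energy. Let $f_k(z_{k-1})=\phi_k(a_k)$, where $\|W_k\|\le1$ for $k\ge2$ and $\phi_k=\operatorname{prox}_{F_k}$ for a proper l.s.c. convex function $F_k$. This covers all non-decreasing 1-Lipschitz scalar activations, projections and soft-max [24].

We drop the layer index and denote the Moreau envelope of the conjugate $F^*$ by

$$H^t(u):=\min_w\ F^*(w)+\tfrac1{2t}\|u-w\|^2 .$$

For $t\in(0,1)$ we define

$$P^t(z,a):=\tfrac t2\|z\|^2+\tfrac t{1-t}\Big(H^t\big(a-(1-t)z\big)-H^1(a)\Big). \tag{5}$$

**Example 1 (ReLU activation).** Here $H^t(u)=\|[u]_+\|^2/(2t)$, and

$$P^t(z,a)=\frac t2\|z\|^2+\frac{\|[a-(1-t)z]_+\|^2-t\,\|[a]_+\|^2}{2(1-t)} .$$

For a unit with $a\ge\max\{0,(1-t)z\}$ this is the PCN term $\frac12(z-a)^2$. LPOM is based on the representation $[a]_+=\arg\min_{z\ge0}(z-a)^2$. Eq. 5 is instead a smoothed form of $[a]_+=\arg\min_{z\ge a}z^2$.

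**Proposition 4.** *For all $t_1,\dots,t_L\in(0,1)$, the function $\mathcal E(z)=\sum_kP_k^{t_k}(z_k,a_k)$ is an exact local energy.*

*(a) For $t_k=1/(2k)$ it is $\big(\frac1{4L^2},\frac{13}3\big)$-regular.*

*(b) Let $n=\lceil\sqrt L\rceil$, $\vartheta=\pi/(2L+2n+1)$ and*

$$t_k=1-\frac{\sin((k+n-1)\vartheta)}{\sin((k+n)\vartheta)} .$$

*Then it is $(m,M)$-regular with $M/m=(1+O(L^{-1/2}))\cot^2(\pi/4L)$.*

The resulting surrogate belongs to the taxonomy of [1], since it has back-propagation as a limit case.

**Proposition 5.** *Let $\ell$ be convex and differentiable, $t_k=1/(2k)$ and $\beta>0$. Then Eq. 1 has a unique minimizer $\hat z$, and*

$$\mathcal L^\beta\le\ell(z_L^*)\le\mathcal L^\beta+\beta L\,\|\ell'(z_L^*)\|^2 .$$

*Put $\hat a_k=W_k\hat z_{k-1}+b_k$ and $\eta_k=(2k-1)\beta$, and define*

$$g_L=\ell'(\hat z_L),\qquad \delta_k=\frac{\phi_k(\hat a_k+\eta_kg_k)-\phi_k(\hat a_k)}{\eta_k},\qquad g_{k-1}=W_k^\top\delta_k. \tag{6}$$

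*Then $\partial\mathcal L^\beta/\partial W_k=\delta_k\hat z_{k-1}^\top$ and $\partial\mathcal L^\beta/\partial b_k=\delta_k$. If each $\phi_k$ is differentiable at its pre-activation in the forward pass, these gradients converge to those of back-propagation as $\beta\to0^+$.*

Like Fenchel back-propagation [1], Eq. 6 needs no derivative of the activation function. Here the differences are taken at the solution of a convex program, and they give the exact gradient of $\mathcal L^\beta$ for finite $\beta$.

**Remark 2.** The proof shows that $\mathcal E-\frac1{4L}\|z_L\|^2$ is convex. Therefore the negatively nudged energy $\mathcal E-\frac\beta2\|z_L-y\|^2$ is convex for $\beta\le1/(2L)$. This is within a factor of two of the safe range $\beta<1/L$ obtained in [8] for linear networks with $\|W_k\|=1$.

## 5 The Price for an Individual Network

Prop. 3 depends on products of layer-wise Lipschitz constants, and these can be far larger than the Lipschitz constants of the composed layers. One may hope that a better energy depends only on the latter. We show that the relevant quantity is different from both.

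**Definition 2.** A *storage sequence with ratio $K$* consists of $(1,K)$-regular functions $S_k:\mathbb R^{n_k}\to\mathbb R$, $k=1,\dots,L$, such that

$$J_{S_k}(f_k(A))\le J_{S_{k-1}}(A)\qquad\text{for all $A$ and all }k\ge2. \tag{7}$$

An $(m,M)$-regular energy is *termwise regular* if $\mathcal E-\frac m2\|z\|^2=\sum_kC_k(z_k,z_{k-1})$ for some real-valued convex functions $C_k$.

Termwise regularity means that convexity is certified by terms on adjacent layers, as in convex CHL. The energies constructed above have this property.

**Proposition 6.** *(a) If a network has a storage sequence with ratio $K$, then it has a termwise regular exact local energy with $M/m\le20L^2K$.*

*(b) If it has a termwise $(m,M)$-regular exact local energy, then it has a storage sequence with ratio $M/m$.*

*(c) If $n_1=\dots=n_L=1$, then (b) holds for every $(m,M)$-regular exact local energy.*

For scalar layers, the infimal ratio $K^*$ therefore satisfies $K^*\le\kappa^*\le20L^2K^*$.

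We apply this to a single leaky ReLU unit with weight $-\lambda<-1$ and slope $\lambda^{-2}$ on the negative axis. It computes

$$h(z)=\begin{cases}-z/\lambda,&z\ge0,\\-\lambda z,&z\le0.\end{cases}$$

Let $f_k=h$ for all $k$. Since $h\circ h$ is the identity, every sub-network is $\lambda$-bi-Lipschitz, regardless of its depth.

The linearized problem is well conditioned. For $x\ne0$, the Hessian of the unweighted PCN energy at the forward pass is $\mathtt D^\top\mathtt D$, with $\lambda_k$ replaced by $h'(z_{k-1}^*)$. We have $\|\mathtt D\|\le1+\lambda$, and all entries of $\mathtt D^{-1}$ have modulus at most $\lambda$. Its condition number is thus at most $\lambda^2(1+\lambda)^2L^2$. Our second main result shows that global convexity is exponentially more expensive.

**Proposition 7.** *Let $\nu$ be the positive root of $\nu^2(\nu+2)(\nu+2\lambda^2)=\lambda^4$, and let $\gamma=\lambda^2/(\nu^2+2\nu)$. Then $1<\gamma<\lambda$, and the network with $L$ layers $h$ satisfies*

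$$\gamma^{L-1}\ \le\ \kappa^*\ \le\ 20\lambda^2L^2\,\gamma^L .$$

For leaky slopes $1/2$ and $1/100$ one finds $\gamma\approx1.33$ and $\gamma\approx6.3$, respectively. Layer-wise Lipschitz constants would give the bases $2$ and $100$, and end-to-end constants would suggest the base $1$.

**Remark 3.** The lower bound also covers global contrastive energies. Suppose that $\sum_kE_k(z_k,z_{k-1})$ is regular and is minimized by the forward pass for every input. Put $U_L=0$ and $U_{k-1}(y)=\min_z\{E_k(z,y)+U_k(z)\}$. Then

$$P_k=E_k+U_k(z_k)-U_{k-1}(z_{k-1})$$

is non-negative, and it vanishes only at the optimal response to $z_{k-1}$. Since $h$ is onto, every value of $z_{k-1}$ occurs in some forward pass, so this response is $h(z_{k-1})$. Hence $\sum_kP_k$ is an exact local energy that differs from $\sum_kE_k$ by a constant.

## 6 Discussion

An exact forward pass is compatible with jointly convex inference. For non-expansive layers it needs no geometric discounting, and the conditioning is that of a linear chain. For other networks, rescaling the layers keeps the number of inference steps linear in the depth. The cost then reappears as a spread of scales between layers, which causes the rounding problems reported in [11]. Prop. 7 shows that an exponential spread can be unavoidable for convex energies, even when signals neither explode nor vanish.

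Our results concern inference, and the learning problem in the weights remains non-convex. We have proved the back-propagation limit for the energies of Section 4, but not for the implicit ones of Section 3, and we have not evaluated either empirically. It is open whether Prop. 6(c) extends to wider layers, that is, whether energies that are not termwise regular can be substantially better conditioned.

## A Proofs

For a random vector $X$ we write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

**Proof of Prop. 1.** (a) Affine layers give a convex quadratic. If $f_k$ is not affine for some $k\ge2$, there is an $A$ with $e:=\mathbb Ef_k(A)-f_k(\mathbb EA)\ne0$. Let $z_{k-1}=A$ and keep the other layers deterministic. As a function of $z_k$, the Jensen gap of the energy is a constant minus $z_k^\top e/\beta_k$. This is negative for a suitable $z_k$.

(b) Let $c_k=1/\beta_k$, and let $\mathtt N$ be the symmetric tridiagonal matrix with $\mathtt N_{kk}=c_k$ and $\mathtt N_{k-1,k}=-c_k$. We claim that the stated property is equivalent to $\mathtt N\succeq0$.

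For scalar layers with $W_k=1$ and $b_k=-1$, the Hessian on $(0,1)^L$ is $\mathtt N$, so the condition is necessary. Conversely, the indicator terms and the terms $\|[a_k]_+\|^2$ are convex. The remaining terms form a quadratic function whose homogeneous part is at least $\frac12v^\top\mathtt Nv$, where $v_k=\|z_k\|$. So the condition is sufficient.

The Cholesky pivots of $\mathtt N$ are $r_1=c_1$ and $r_k=c_k-c_k^2/r_{k-1}$. Since the entries $\mathtt N_{k-1,k}$ are non-zero, $\mathtt N\succeq0$ holds iff $r_1,\dots,r_{L-1}>0$ and $c_L\le r_{L-1}$. Now $r_k\le r_{k-1}/4$, with equality for $c_k=r_{k-1}/2$. This gives $c_L\le4^{-(L-2)}c_1$ and the case of equality. ∎

**Proof of Prop. 2.** Eq. 4 gives $P\ge0$, and a deterministic pair $(Z,A)$ gives $P\le d$. With $Q(z,a)=S(a)-\tilde S(z)$ we have

$$(P+Q)(z,a)=\inf\{\mathbb E(d+Q)(Z,A):\ \mathbb E(Z,A)=(z,a)\}.$$

This is the convex envelope of $d+Q$, so it is convex. In particular, $P(\cdot,a)$ is strongly convex. It is non-negative and vanishes at $f(a)$, hence it vanishes nowhere else.

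For the concavity statement, write $(Z,A)=(z+X,a+X')$ with centered $X$ and $X'$. Then $P$ is the infimum over $(X,X')$ of

$$\mathbb E\,d(z+X,a+X')+\big[\mathbb ES(a+X')-S(a)\big]+\big[\tilde S(z)-\mathbb E\tilde S(z+X)\big].$$

The function $d-\frac1{2q}\|z\|^2-\frac1{2p}\|a\|^2$ is an infimum of affine functions. So the first term becomes concave after subtracting the same quadratic. The two brackets become concave after subtracting $\frac K2\|a\|^2$ and $\frac{\tilde K}2\|z\|^2$, respectively. They are constant if $S$ and $\tilde S$ are quadratic. An infimum of concave functions is concave. ∎

**Proof of Prop. 3.** The implication (i)⇒(ii) is immediate.

*(ii)⇒(iii).* Let $\Phi(e)=\mathcal E(\mathtt D^{-1}e)$, which has a Lipschitz gradient. Suppose that $e\ge0$ and $e_k=\dots=e_L=0$ for some $k\ge2$. Then $z=\mathtt D^{-1}e\ge0$, and $z_j=f_j(z_{j-1})$ for $j\ge k$. The terms $P_k,\dots,P_L$ are at their minimal value, and the other terms do not depend on $e_k$. Hence $\partial_k\Phi(e)=0$.

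By Lipschitz continuity, $\partial_k\Phi=O(\varepsilon^k)$ on the box $\prod_{j=1}^L[0,\varepsilon^j]$. The Hessian of $\Phi$ exists and is symmetric almost everywhere. Let $\mathtt G_\varepsilon$ be its average over this box. Integrating first over $e_j$ gives

$$(\mathtt G_\varepsilon)_{jk}=O(\varepsilon^{k-j})\qquad\text{for }j<k.$$

Regularity gives $m\mathtt I\preceq\mathtt D^\top\mathtt G_\varepsilon\mathtt D\preceq M\mathtt I$. Hence $\mathtt G_\varepsilon$ has a limit point as $\varepsilon\to0$, which is diagonal and positive definite. We take it as $\operatorname{diag}(\boldsymbol\beta)^{-1}$.

*(iii)⇒(i).* We may assume that $m$ and $M$ are the extreme eigenvalues of $\mathtt T=\mathtt T_{\boldsymbol\beta}$. We read off the parameters of Prop. 2 from the corresponding eigenvectors.

The matrix $\mathtt T^{-1}=\mathtt D^{-1}\operatorname{diag}(\boldsymbol\beta)\mathtt D^{-\top}$ has positive entries. By the Perron–Frobenius theorem, $\mathtt Tu=mu$ for some $u>0$. Let $y=\operatorname{diag}(\boldsymbol\beta)^{-1}\mathtt Du=m\mathtt D^{-\top}u>0$, and put

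$$\sigma_k=y_k/u_k,\qquad \rho_k=\lambda_ky_k/u_{k-1}\quad(2\le k\le L),\qquad\rho_{L+1}=0.$$

The relations $(\mathtt Du)_k=\beta_ky_k$ and $\mathtt D^\top y=mu$ become

$$\frac1{\sigma_1}=\beta_1,\qquad\frac1{\sigma_k}=\beta_k+\frac{\lambda_k^2}{\rho_k}\quad(k\ge2),\qquad\sigma_k-\rho_{k+1}=m. \tag{8}$$

Let $\mathtt D_+$ be the entry-wise absolute value of $\mathtt D$. The matrix $\mathtt D_+^\top\operatorname{diag}(\boldsymbol\beta)^{-1}\mathtt D_+$ is non-negative and irreducible, and it is similar to $\mathtt T$ via alternating signs. So it has an eigenvector $w>0$ with eigenvalue $M$. Let $\xi=\operatorname{diag}(\boldsymbol\beta)^{-1}\mathtt D_+w>0$, and put

$$q_k=w_k/\xi_k,\qquad p_k=w_{k-1}/(\lambda_k\xi_k)\quad(2\le k\le L),\qquad p_{L+1}=\infty.$$

Then

$$q_1=\beta_1,\qquad q_k+\lambda_k^2p_k=\beta_k\quad(k\ge2),\qquad\frac1{q_k}+\frac1{p_{k+1}}=M. \tag{9}$$

Set $P_1=\frac1{2\beta_1}\|z_1-f_1(x)\|^2$. For $k\ge2$ define $P_k$ by Eq. 3, using $f_k$, $p_k$, $q_k$, $S=\frac{\rho_k}2\|\cdot\|^2$ and $\tilde S=\frac{\sigma_k}2\|\cdot\|^2$. To check Eq. 4, let $Y$ attain the minimum in Eq. 2 at $(Z,A)$. Then

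$$\|Z-\mathbb EZ\|_2\le\|Z-f_k(\mathbb EA)\|_2\le\|Z-f_k(Y)\|_2+\lambda_k\|Y-A\|_2+\lambda_k\|A-\mathbb EA\|_2 .$$

By the Cauchy–Schwarz inequality,

$$\|Z-\mathbb EZ\|_2^2\le\Big(q_k+\lambda_k^2p_k+\frac{\lambda_k^2}{\rho_k}\Big)\Big(2\,\mathbb E\,d(Z,A)+\rho_k\|A-\mathbb EA\|_2^2\Big).$$

The first factor equals $1/\sigma_k$ by Eqs. 8 and 9, so Eq. 4 holds. By Prop. 2, $\mathcal E=\sum_kP_k$ is an exact local energy, and

$$\begin{aligned}&P_k+\tfrac{\rho_k}2\|z_{k-1}\|^2-\tfrac{\sigma_k}2\|z_k\|^2&&\text{is convex},\\ &P_k-\tfrac1{2p_k}\|z_{k-1}\|^2-\tfrac1{2q_k}\|z_k\|^2&&\text{is concave}.\end{aligned} \tag{10}$$

Both statements also hold for $k=1$ without the terms in $z_0$. Summing over $k$ and using the last identities in Eqs. 8 and 9 shows that $\mathcal E$ is $(m,M)$-regular.

For Remark 1, let $\psi_1(z,a)=\frac1{2\beta_1}(z-\phi(a))^2$. For $k\ge2$, construct $\psi_k$ in the same way from the scalar map $\phi$, with parameters $(p,q,\rho,\sigma)=(\lambda_k^2p_k,\,q_k,\,\rho_k/\lambda_k^2,\,\sigma_k)$. These satisfy $q+p+1/\rho=1/\sigma$, as required for a 1-Lipschitz map. The sum over units satisfies Eq. 10, because $\lambda_k^2\|z_{k-1}\|^2-\|a_k\|^2$ is convex. ∎

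**Proof of Cor. 1.** By Prop. 3 it suffices to minimize the condition number of $\mathtt T_{\boldsymbol\beta}$ for $\lambda_k=1$.

Take $\boldsymbol\beta=(\frac12,1,\dots,1)$. For $\vartheta=(2j-1)\pi/(2L)$ with $j=1,\dots,L$, the sequence $v_k=\sin((k-\frac12)\vartheta)$ satisfies $v_0=-v_1$ and $v_{L+1}=v_L$. Therefore

$$(\mathtt T_{\boldsymbol\beta}v)_k=2v_k-v_{k-1}-v_{k+1}=4\sin^2(\vartheta/2)\,v_k .$$

The extreme eigenvalues are $4\sin^2(\pi/4L)$ and $4\cos^2(\pi/4L)$, which gives the upper bound.

For the lower bound we use a pair of test vectors in the manner of [25]. Let $\vartheta=\pi/(2L)$, let $v$ be as above, and let $u_k=(-1)^k\cos((k-\frac12)\vartheta)$. Since $|u_k|=v_{L+1-k}$, we have $\|u\|=\|v\|$. The addition formulas give $|(\mathtt Dv)_k|=\tan(\vartheta/2)\,|(\mathtt Du)_k|$ for all $k$. Hence

$$u^\top\mathtt T_{\boldsymbol\beta}u=\cot^2(\pi/4L)\;v^\top\mathtt T_{\boldsymbol\beta}v\qquad\text{for every }\boldsymbol\beta.\qquad∎$$

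**Proof of Prop. 4.** Write $r=1-t$. The envelope $H^t$ is convex with a $1/t$-Lipschitz gradient, and

$$y=\nabla H^t(u)\iff y\in\partial F^*(u-ty)\iff u-ty\in\partial F(y)\iff y=\phi(u+ry).$$

For this $y$ we have $H^t(u)=F^*(u-ty)+\frac t2\|y\|^2$. These facts also hold for $t=1$, where they give $\nabla H^1=\phi$. Consequently

$$\nabla_zP^t=t(z-y),\qquad\nabla_aP^t=\tfrac tr\big(y-\phi(a)\big), \tag{11}$$

where $y$ is the unique solution of $y=\phi(a+r(y-z))$.

If $z=\phi(a)$, then $y=z$ and $\nabla_zP^t=0$. Moreover $H^t(a-rz)-H^1(a)=-\frac r2\|z\|^2$, so $P^t(z,a)=0$. Since $P^t$ is strongly convex in $z$, the energy is exact.

Put $\rho=t/r$. Since $\frac12\|a\|^2-H^1(a)$ is convex, so is $P^t+\frac\rho2\|a\|^2-\frac t2\|z\|^2$. With $\rho_k=t_k/(1-t_k)$ and $\rho_{L+1}=0$, the bound $\|W_k\|\le1$ shows that

$$\mathcal E-\tfrac12\sum_k(t_k-\rho_{k+1})\|z_k\|^2\quad\text{is convex}. \tag{12}$$

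On the other hand, $P^t$ becomes concave after subtracting

$$\tfrac t2\|z\|^2+\tfrac1{2r}\|a-rz\|^2=\tfrac12\|z-a\|^2+\tfrac\rho2\|a\|^2 .$$

Summing over the layers, we may take $M=4+\max_{k\ge2}\rho_k$.

(a) Here $\rho_k=1/(2k-1)$. So $M\le13/3$, and $t_k-\rho_{k+1}=\frac1{2k(2k+1)}\ge\frac1{4L^2}$ for $k<L$. Also $t_L\ge\frac1{4L^2}$.

(b) Let $u_j=\sin(j\vartheta)$. This sequence increases on $0\le j\le L+n$, so $t_k\in(0,1)$. By concavity of the sine,

$$\rho_k=u_{k+n}/u_{k+n-1}-1\le1/n.$$

Since $u_{L+n+1}=u_{L+n}$, the same formula gives $\rho_{L+1}=0$. Thus $t_k-\rho_{k+1}=2-2\cos\vartheta$ for all $k\le L$, and

$$\frac Mm\le\frac{4+1/n}{2-2\cos\vartheta}=\big(1+O(L^{-1/2})\big)\frac{16L^2}{\pi^2}.\qquad∎$$

**Proof of Prop. 5.** The objective in Eq. 1 is strongly convex, so $\hat z$ exists and is unique. Inserting $z^*$ gives $\mathcal L^\beta\le\ell(z_L^*)$.

Both $\mathcal E$ and $\nabla\mathcal E$ vanish at $z^*$, and $\mathcal E-\frac1{4L}\|z_L\|^2$ is convex by Eq. 12. Hence $\mathcal E(z)\ge\frac1{4L}\|z_L-z_L^*\|^2$, and convexity of $\ell$ yields

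$$\mathcal L^\beta\ge\ell(z_L^*)+\min_v\Big\{\ell'(z_L^*)^\top v+\frac{\|v\|^2}{4L\beta}\Big\}=\ell(z_L^*)-\beta L\|\ell'(z_L^*)\|^2 .$$

Define $g_k=-\nabla_zP_k/\beta$ and $\delta_k=\nabla_aP_k/\beta$, evaluated at $(\hat z_k,\hat a_k)$. Stationarity gives $g_L=\ell'(\hat z_L)$ and $g_{k-1}=W_k^\top\delta_k$ for $k\ge2$. In Eq. 11 we have $r(y-\hat z_k)=\eta_kg_k$, which gives the formula for $\delta_k$ in Eq. 6.

The objective is $C^1$ jointly in activations and parameters. It remains uniformly strongly convex in $z$ under small changes of the parameters, because the coefficients in Eq. 12 are strictly positive. The envelope theorem therefore gives the stated gradients.

The function $\mathcal E+\beta\ell$ is $\frac1{4L^2}$-strongly convex, and its gradient at $z^*$ is $O(\beta)$. So $\hat z-z^*=O(\beta)$ and $g_L\to\ell'(z_L^*)$. Suppose that $g_k\to g_k^*$. Both arguments of $\phi_k$ in Eq. 6 are then within $O(\beta)$ of the forward pre-activation $a_k^*$, and hence $\delta_k\to\phi_k'(a_k^*)g_k^*$. This Jacobian is symmetric, because $\phi_k$ is a gradient. Downward induction on $k$ gives the back-propagation recursion. ∎

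**Proof of Prop. 6.** (a) For a $(1,K)$-regular $S$ put $j_S=\sqrt{2J_S}$. We first show that

$$j_S(X)\le j_S(X')+\sqrt K\,\|X-X'\|_2 . \tag{13}$$

Let $\varphi\ge0$ be $S$ minus its tangent at $\mathbb EX'$. Then $J_S(X)\le\mathbb E\varphi(X)$ and $J_S(X')=\mathbb E\varphi(X')$. Since $\varphi$ is non-negative with a $K$-Lipschitz gradient, $\|\nabla\varphi\|^2\le2K\varphi$. The descent lemma then gives

$$\sqrt{2\varphi(y)}\le\sqrt{2\varphi(y')}+\sqrt K\,\|y-y'\|,$$

and Minkowski's inequality yields Eq. 13.

For $k\ge2$ take $p=q=1/K$, and let $Y$ attain the minimum in Eq. 2 at $(Z,A)$. Applying Eq. 13, Eq. 7 and Eq. 13 again gives

$$j_{S_k}(Z)\le j_{S_{k-1}}(A)+\sqrt K\,\|A-Y\|_2+\sqrt K\,\|Z-f_k(Y)\|_2 .$$

By the Cauchy–Schwarz inequality with weights $(4k-4,1,1)$, Eq. 4 holds for $S=S_{k-1}/(4k-4)$ and $\tilde S=S_k/(4k-2)$. Let $P_k$ be given by Eq. 3, and let $P_1=\frac K2\|z_1-f_1(x)\|^2$. Then

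$$\mathcal E=\Big[P_1-\frac{S_1}2\Big]+\sum_{k\ge2}\Big[P_k+\frac{S_{k-1}}{4k-4}-\frac{S_k}{4k-2}\Big]+\sum_{k<L}\frac{S_k}{4k(2k-1)}+\frac{S_L}{4L-2}.$$

All brackets are convex, so $\mathcal E$ has the termwise form with $m=1/(8L^2)$. By Prop. 2, the upper curvature in $z_k$ is at most $K(2+\frac14)$ for $k=1$ and $K(2+\frac16+\frac18)$ for $k\ge2$. So $M=5K/2$ is valid, and $M/m=20L^2K$.

For (b) and (c) it suffices to find $(m,M)$-regular functions $S_k$ such that

$$P_k(z_k,z_{k-1})+S_{k-1}(z_{k-1})-S_k(z_k)\quad\text{is convex for }k\ge2. \tag{14}$$

Indeed, Jensen's inequality at $(f_k(A),A)$ then gives

$$J_{S_{k-1}}(A)-J_{S_k}(f_k(A))\ge P_k(\mathbb Ef_k(A),\mathbb EA)\ge0,$$

so $(S_k/m)_k$ is a storage sequence with ratio $M/m$. We will use that, by exactness,

$$\mathcal E_k:=\sum_{j\le k}P_j=\min_{z_{k+1},\dots,z_L}\mathcal E .$$

Partial minimization preserves both curvature bounds, so $\mathcal E_k$ is $(m,M)$-regular.

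(b) Define

$$S_k(z_k)=\tfrac m2\|z_k\|^2+\min_{z_{k+1},\dots,z_L}\sum_{j>k}\big(C_j+\tfrac m2\|z_j\|^2\big),$$

which is $m$-strongly convex. We have $\mathcal E_k=\sum_{j\le k}C_j+\frac m2\sum_{j<k}\|z_j\|^2+S_k$. Fixing $z_1,\dots,z_{k-1}$ and using the convexity of $C_k$ shows that $S_k-\frac M2\|\cdot\|^2$ is concave. Since $P_k=\mathcal E_k-\mathcal E_{k-1}$, the function in Eq. 14 equals $C_k+\frac m2\|z_{k-1}\|^2$, which is convex.

(c) Convolve each $P_k$ in each of its variables (other than $z_0$) with the same smooth probability density supported on $[-\varepsilon,\varepsilon]$. Call the result $P_k^\varepsilon$. The partial sums $\mathcal E_k^\varepsilon$ remain $(m,M)$-regular and have Lipschitz Hessians. Define

$$s_k(t)=\inf\{v^\top\nabla^2\mathcal E_k^\varepsilon(z)\,v\ :\ z,v\in\mathbb R^k,\ z_k=t,\ v_k=1\}\in[m,M].$$

The infimum can be restricted to $\|v\|^2\le M/m$, so $s_k$ is continuous. From $\mathcal E_k^\varepsilon=\mathcal E_{k-1}^\varepsilon+P_k^\varepsilon$ we obtain, for all $t,t',w\in\mathbb R$,

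$$s_k(t)\le w^2s_{k-1}(t')+(1,w)\,\nabla^2P_k^\varepsilon(t,t')\,(1,w)^\top .$$

Hence $\nabla^2P_k^\varepsilon(t,t')+\operatorname{diag}(-s_k(t),s_{k-1}(t'))\succeq0$.

Let $S_k^\varepsilon$ have second derivative $s_k$ and vanish to first order at $0$. Then Eq. 14 holds for $P_k^\varepsilon$, $S_{k-1}^\varepsilon$ and $S_k^\varepsilon$. By the Arzelà–Ascoli theorem, all $S_k^\varepsilon$ converge locally uniformly along some sequence $\varepsilon\to0$. The limits are $(m,M)$-regular and satisfy Eq. 14. ∎

**Proof of Prop. 7.** The definitions of $\nu$ and $\gamma$ give

$$\lambda^2/\gamma=\nu^2+2\nu,\qquad\gamma\lambda^2=\nu^2+2\lambda^2\nu . \tag{15}$$

Hence $\gamma^2=(\nu+2\lambda^2)/(\nu+2)\in(1,\lambda^2)$. By Prop. 6 it suffices to show that $\gamma^{L-1}\le K^*\le\lambda^2\gamma^L$.

*Lower bound.* Let $(S_k)$ be a storage sequence with ratio $K$. Subtracting affine functions, we may assume $S_k(0)=S_k'(0)=0$. Since $h$ is positively homogeneous, the functions

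$$S_k^T(z)=\frac1T\int_0^Te^{-2s}S_k(e^sz)\,ds$$

also form a storage sequence with ratio $K$. They satisfy $|e^{-2\tau}S_k^T(e^\tau z)-S_k^T(z)|\le K|\tau|z^2/T$. Any locally uniform subsequential limit as $T\to\infty$ is therefore positively homogeneous of degree two, and such a limit exists by Arzelà–Ascoli. So we may assume

$$2S_k(z)=\alpha_k[z]_+^2+\omega_k[-z]_+^2,\qquad\alpha_k,\omega_k\in[1,K].$$

Let $A=-1$ with probability $\varepsilon$, and $A=\nu$ otherwise. Then $h(A)$ takes the values $\lambda$ and $-\nu/\lambda$. Multiply Eq. 7 by $2/\varepsilon$ and let $\varepsilon\to0$. The two sides converge to twice the corresponding Bregman divergences, which gives

$$\alpha_k\lambda^2+\omega_k(\nu^2/\lambda^2+2\nu)\le\alpha_{k-1}(\nu^2+2\nu)+\omega_{k-1}.$$

Put $\mu_k=\alpha_k(\nu^2+2\nu)+\omega_k$. By Eq. 15 this inequality reads $\gamma\mu_k\le\mu_{k-1}$. Since $(1+\nu)^2\le\mu_k\le K(1+\nu)^2$, we obtain $K\ge\gamma^{L-1}$.

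*Upper bound.* Let $c=(\lambda^2-1)/(\lambda^2+\nu)\in(0,1)$, so that $1+c\nu=\lambda^2(1-c)$. Put $\omega=\gamma(1+c\nu)\in(1,\gamma\lambda^2)$. By Eq. 15,

$$\omega=(\nu^2+2\lambda^2\nu)(1-c)=\nu^2+2\nu+c\nu^2 .$$

We thus have

$$1-\frac{\omega}{\gamma\lambda^2}=c,\qquad\omega-\frac{\lambda^2}\gamma=c\nu^2,\qquad\frac\omega\gamma=1+c\nu. \tag{16}$$

Let $2S(z)=[z]_+^2+\omega[-z]_+^2$. We claim that $J_S(h(A))\le\gamma J_S(A)$ for all $A$. Given the claim, $S_k=\gamma^{L-k}S$ is a storage sequence with ratio $\omega\gamma^{L-1}\le\lambda^2\gamma^L$.

To prove the claim, write $A_\pm=[\pm A]_+$, $w=\mathbb EA_+$ and $u=\mathbb EA_-$. Then $h(A)=\lambda A_--A_+/\lambda$. Eq. 16 and $A_+A_-=0$ give

$$2S(A)-\tfrac2\gamma S(h(A))=c\,(A_++\nu A_-)^2 .$$

By Jensen's inequality,

$$2J_S(A)-\tfrac2\gamma J_S(h(A))\ \ge\ N(w):=c(w+\nu u)^2-2S(w-u)+\tfrac2\gamma S(\lambda u-w/\lambda).$$

For fixed $u\ge0$, the function $N$ is $C^1$ and piecewise quadratic on $w\ge0$, with

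$$\tfrac12N''(w)=\begin{cases}c-\omega+1/(\gamma\lambda^2),&0<w<u,\\ c-1+1/(\gamma\lambda^2),&u<w<\lambda^2u,\\ c-1+\omega/(\gamma\lambda^2),&w>\lambda^2u.\end{cases}$$

The last value is zero by Eq. 16, and the other two are smaller because $\omega>1$. So $N$ is concave. For $w>\lambda^2u$ we have $\frac12N'(w)=u(c\nu+1-\omega/\gamma)=0$, so $N$ is non-decreasing on $w\ge0$. Finally, $N(0)=u^2(c\nu^2-\omega+\lambda^2/\gamma)=0$. Hence $N\ge0$, which proves the claim. ∎
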